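\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Near-Optimal Age of Information Diffusion\\ on Minor-Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A platform hands a fresh update to one user of a network every $\Delta$ time units, and each update spreads along undirected links with fixed delays. Li and Duan asked how to choose these seeds so as to minimize the peak or the average age of information (AoI). Their ratio for the peak AoI is below 2 on a line, and their guarantees for other networks grow with the diameter. We show that the long-run versions of both problems can be approximated within $1+\eps$, for every fixed $\eps>0$, on all networks that exclude a fixed minor. These include trees and planar networks. The algorithms are deterministic, allow unequal link delays and user weights, and run in polynomial time when the numbers in the input are written in unary. For the peak AoI, no fully polynomial scheme exists unless $\mathrm{P}=\mathrm{NP}$, even on trees with unequal delays. We also solve the line of $n$ equally weighted users with unit delays. Its optimal long-run peak and average AoI are $\sqrt{3n\Delta/2}+O(\Delta)$ and $\sqrt{25n\Delta/54}+O(\Delta)$. One round-robin schedule attains both, and it minimizes the whole age distribution in stochastic order up to a shift of $O(\Delta)$.
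\end{abstract}
\begin{IEEEkeywords}
Age of information, multi-stage seeding, approximation schemes, minor-free graphs, local search
\end{IEEEkeywords}

\section{Introduction}
A promotion that spreads by word of mouth is soon replaced by a newer one, so a platform has to seed its network again and again. Li and Duan \cite{LD} modeled this process and measured its quality by the age of information (AoI) \cite{KYG}. For a finite horizon, they traced the age of every user and showed that minimizing the peak or the average AoI is NP-hard. For the peak AoI they obtained a ratio below 2 on lines and of order $\sqrt{\mathrm{diam}}$ in general. Their ratio for the average AoI also grows with the diameter. This leaves open what the optimal schedule is, even on a line, and on which networks one can get arbitrarily close to it.

The problem combines scheduling with location, and each part has its own literature. In broadcast scheduling for AoI \cite{Kadota}, a transmission serves one prescribed user. Approximation schemes are known for the related data broadcast \cite{KSY} and pinwheel \cite{KM} problems, but these have no geometry. Influence maximization \cite{KKT} and $k$-median choose their centers once. For $k$-median, Cohen-Addad, Klein and Mathieu \cite{CKM} showed that local search is an approximation scheme on minor-free graphs. Graph burning chooses one seed per round, but asks only that everybody be reached once. It has a scheme for bounded treewidth \cite{LSF}, and on general graphs it is NP-hard to approximate within any factor below $5/3$ \cite{Mart}. We know of no earlier scheme for either AoI objective, even on trees.

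Three difficulties separate repeated seeding from these problems. First, a user relies on different seeds at different times. There is one Voronoi diagram for each moment, and two of them can cross like the rows and columns of a grid, so the argument of \cite{CKM} does not apply. Second, seeds that work best together may all need the same slot. Third, under the average objective, users whose ages are on very different scales share one stream of slots.

Our main contributions are the following.
\begin{itemize}
\item \textit{Approximation schemes for both objectives.} For every fixed $h$, we give $(1+\eps)$-approximations for the long-run peak and average AoI on $K_h$-minor-free networks. They run in polynomial time for unary inputs (Theorem~\ref{main}). For the peak AoI, polynomial dependence on $1/\eps$ is impossible unless $\mathrm{P}=\mathrm{NP}$ (Proposition~\ref{hard}).
\item \textit{Small independent teams.} On such networks, a periodic seeding pattern at one time scale splits, with little loss, into teams of constantly many seeds. Each user needs only one team (Lemma~\ref{teams}). This makes local search succeed, and it lets us shift the teams in time until they fit into the slots.
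\item \textit{The optimal schedule on a line.} For unit delays and weights, we determine the best possible age distribution up to a shift of $O(\Delta)$ (Theorem~\ref{line}). It is attained by visiting equally spaced seeds in a staggered order.
\end{itemize}

Several ingredients come from elsewhere. The teams are built from shortcut partitions \cite{CCL}, weak coloring orders \cite{HOQRS}, and separators for shallow packings \cite{HQ}. The analysis of local search through divisions follows \cite{MR,CKM,HQ}. Our time scales adapt the radii of Mettu and Plaxton \cite{MP}, and we separate them by shifting \cite{Baker}; compare the scheme for planar facility location in \cite{CPP}. On the line, the lower bound for the peak AoI is essentially Januszewski's theorem on covering the plane by translates of a triangle \cite{Jan}. We extend the stair-polygon method of that area \cite{SW} from full coverage to every age threshold.

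Section~\ref{s:model} states the problem and the main theorem. Section~\ref{s:trace} rewrites the objectives and proves hardness, and Section~\ref{s:line} solves the line. Section~\ref{s:scale} treats a single time scale. Sections~\ref{s:peak} and~\ref{s:avg} use it for the peak and the average AoI. Two proofs are placed in the appendices.

\section{System Model and Problem Statement}\label{s:model}
The network is a connected undirected graph $G=(V,E)$ with $n$ users. Each link has a positive integer delay, and $d(u,v)$ is the smallest total delay between $u$ and $v$. Each user has a positive integer weight $w_v$. We write $w(X)=\sum_{v\in X}w_v$ and $B(v,r)=\{u:d(u,v)\le r\}$. The model of \cite{LD} has unit delays and weights.

A \emph{schedule} chooses a seed $s_j\in V$ for each \emph{slot} $t_j=j\Delta$, where $\Delta$ is a positive integer. Every user keeps and forwards the freshest update it has seen, so the age of $v$ at time $t$ is
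\[
a(v,t)=\min\{t-t_j:\ t_j+d(s_j,v)\le t\}.
\]
The age in \cite{LD} is $1+a(v,t)$. Adding this constant can only improve an approximation ratio.

We study the long run. The ages between two slots depend on boundedly many recent seeds, so a schedule is a walk in a finite directed graph. For both the limiting peak and the limiting average, some cycle of that graph is an optimal walk. We therefore consider periodic schedules, indexed by $j\in\mathbb Z$, and write $\bar a(v)$ for the time average of $a(v,\cdot)$.

\textbf{Objective 1} (peak AoI): minimize $A^{\rm peak}=\max_v\sup_t a(v,t)$.

\textbf{Objective 2} (average AoI): minimize $A^{\rm avg}=\sum_v w_v\bar a(v)/w(V)$.

\begin{theorem}\label{main}
Fix an integer $h$ and a number $\eps>0$. For each of the two objectives there is a deterministic algorithm that, given a $K_h$-minor-free network and $\Delta$, outputs a periodic schedule whose value is at most $1+\eps$ times the optimum. The running time and the period are polynomial in $n$, $\Delta$, the largest delay and the largest weight.
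\end{theorem}

\begin{remark}
Let $D=\mathrm{diam}(G)+\Delta$, and consider a finite horizon $T$ with initial age $A_0$ and a seed in every slot, as in \cite{LD}. Only the first $O(D)$ time units depend on the start. Repeating a finite schedule therefore shows that the finite optimum of the average AoI is at least the long-run optimum minus $O(D^2/T)$. A schedule of period $\Pi$ exceeds its long-run average by $O(D(A_0+D+\Pi)/T)$. So the guarantee for the average AoI also holds once $T$ exceeds a polynomial in $A_0$ and the input parameters. We make no such claim for the finite-horizon peak AoI, which also counts the initial transient.
\end{remark}

\section{AoI Tracing and NP-hardness}\label{s:trace}
It is easier to look forward in time than backward. Define the \emph{latency}
\[
\ell(v,\sigma)=\min\{t_j-\sigma+d(s_j,v):\ t_j\ge\sigma\}.
\]
This is how long $v$ waits for an update generated at or after $\sigma$. We use the same definition for a \emph{partial schedule}, in which some slots are empty, with $\min\varnothing=\infty$.

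\begin{lemma}\label{lat}
For each $v$, the functions $a(v,\cdot)$ and $\ell(v,\cdot)$ have the same supremum and the same distribution over time. Moreover, $\ell(v,\sigma)\le\ell(u,\sigma)+d(u,v)$, and
\begin{equation}\label{slot}
\ell(v,\sigma)=t_j-\sigma+\ell(v,t_j)\qquad\text{for }t_{j-1}<\sigma\le t_j.
\end{equation}
\end{lemma}
\begin{proof}
The inequalities $\ell(v,\sigma)\le x$ and $a(v,\sigma+x)\le x$ both say that some $j$ has $t_j\ge\sigma$ and $t_j+d(s_j,v)\le\sigma+x$. So the sublevel sets of the two functions are translates of each other. The other claims follow from the definition.
\end{proof}

In particular, the time average $\bar\ell(v)=\bar a(v)$ is at least $\Delta/2$, and $A^{\rm peak}=\Delta+\max_{v,j}\ell(v,t_j)$.

\begin{proposition}\label{hard}
Minimizing $A^{\rm peak}$ is NP-hard on trees with $\Delta=1$ and delays written in unary. It has no fully polynomial approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
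\end{proposition}
\begin{proof}
The pinwheel problem asks for an infinite sequence of tasks in which task $i$ occurs in every $a_i$ consecutive slots. It is NP-hard even when the $a_i$ are written in unary \cite{KLS}.

Put $P=2\max_i a_i$. Take a path of vertices $x_i$ with link delays $P$, and attach to each $x_i$ exactly $P+1$ leaves by links of delay $P-a_i$. A pinwheel sequence on the $x_i$ gives $A^{\rm peak}\le P$.

Conversely, suppose $A^{\rm peak}\le P$, and fix $i$ and $j$. Some leaf $v$ of $x_i$ is not seeded in the slots $j,\dots,j+P-1$. We have $\ell(v,j)\le P-1$, and every vertex other than $v$ and $x_i$ is at distance at least $P$ from $v$. Hence $x_i$ is seeded in one of the slots $j,\dots,j+a_i-1$. Finally, the objective is an integer, so ratio $1+1/(2P)$ decides the instance.
\end{proof}

\section{Optimal Seeding in Line-type Networks}\label{s:line}
In this section $G$ is a path on $1,\dots,n$ with unit delays and weights. Put $s=\sqrt{n\Delta/6}$. Let $Y$ be a random variable on $[0,3]$ with distribution function
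\[
\Psi(y)=y^2/6\quad(0\le y\le2),\qquad \Psi(y)=1-(3-y)^2/3\quad(2\le y\le3).
\]
Its mean is $5/3$.

The \emph{staggered schedule} uses an odd number $m$ of seeds, with $|m-2s/\Delta|\le1$. They are numbered $0,\dots,m-1$ and spaced equally from one end of the path to the other, with positions rounded to the nearest user. (If $m=1$, any seed will do.) The schedule visits them cyclically in the order $0,2,4,\dots,m-1,1,3,\dots,m-2$.

\begin{theorem}\label{line}
Let $\mathbf a$ be the age of a uniformly random user at a uniformly random time. For every schedule, $\mathbf a$ is stochastically at least $sY-\frac12$. For the staggered schedule, $\mathbf a$ is stochastically at most $sY+O(\Delta)$. Hence the optimal values are
\[
A^{\rm peak}=\sqrt{3n\Delta/2}+O(\Delta),\qquad A^{\rm avg}=\sqrt{25n\Delta/54}+O(\Delta).
\]
\end{theorem}
\begin{proof}
\textit{Lower bound.} Close the path into a circle of length $n$, which can only decrease latencies. Define ages and latencies at all real positions. Every position is within $\frac12$ of a user. By Lemma~\ref{lat}, which holds here too, it suffices to show that at most a fraction $\Psi(z/s)$ of the pairs (position, time) have age at most $z$, for $z\le 3s$.

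Lift the seeds to a doubly periodic set in the $(x,t)$-plane, and use the coordinates $\xi=(t+x)/2$ and $\zeta=(t-x)/2$. There is one seed per area $n\Delta/2=3s^2$. A seed $p$ reaches the quadrant $Q_p=p+[0,\infty)^2$, and the age of its update is $(\xi-\xi_p)+(\zeta-\zeta_p)$.

Order the seeds by $t$, breaking ties by $x$. The \emph{cell} of $p$ is $Q_p$ minus the quadrants of all later seeds. The cells are bounded and tile the plane, and the age on a cell is that of its seed.

Each cell is a staircase. With $p$ as the origin, it is a union of rectangles $[X_{i-1},X_i)\times[0,h_i)$ for $1\le i\le k$, where $X_0=0$ and $h_1>\dots>h_k$. Each of its $k-1$ reflex corners is the apex of some $Q_p\cap Q_{p'}$ and lies in the interior of $Q_p$, so it is the seed $p'$ itself. The points just below and to the left of $p'$ belong to only one cell. Thus a seed is a reflex corner of at most one cell, and the mean of $k$ is at most $2$.

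Let $T_z=\{\xi+\zeta\le z\}$. We claim that such a staircase $K$ satisfies, for every $\omega\in[0,1]$,
\begin{equation}\label{stair}
|K\cap T_z|-\omega|K|\le\frac{(1-\omega)z^2}{2}\cdot\frac{k}{k+\omega}.
\end{equation}
Deleting the part with $\xi>z$ does not decrease the left side or increase $k$, so assume $X_k\le z$. Let $b_i=X_i-X_{i-1}$. Bound $\min\{h_i,z-\xi\}$ by $h_i$ on the leftmost $\omega b_i$ of the $i$th interval, and by $z-\xi$ on the rest. The left side of \eqref{stair} is then at most
\[
\sum_i\int_{X_{i-1}+\omega b_i}^{X_i}(z-\xi)\,d\xi
=(1-\omega)\Big(zX_k-\frac{X_k^2}{2}-\frac\omega2\sum_i b_i^2\Big).
\]
Using $\sum_i b_i^2\ge X_k^2/k$ and maximizing over $X_k$ gives \eqref{stair}.

The right side of \eqref{stair} is concave and nondecreasing in $k$. Average over the cells and put $y=z/s$. The fraction with age at most $z$ is at most
\[
\omega+\frac{(1-\omega)y^2}{3(2+\omega)}.
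\]
For $\omega=\max\{0,y-2\}$ this equals $\Psi(y)$.

\textit{Upper bound.} If $s<4\Delta$, then $n=O(\Delta)$ and all ages are $O(\Delta)$. Otherwise the spacing is $(n-1)/(m-1)\le3s+4\Delta$ and the period is $m\Delta\le2s+\Delta$. Neighboring seeds are visited half a period plus $\Delta/2$ apart.

Let each user listen only to the two seeds that enclose it. Its latency is then at most $O(\Delta)$ plus $s$ times
\[
Y'=\min\{x+u,\ 3-x+u'\}.
\]
Here $x\in[0,3]$ is the rescaled position between the two seeds, $u\in[0,2)$ is the rescaled wait for the left one, and $u'=(u+1)\bmod2$. A random user can be coupled with a uniformly random point of $[1,n]$ within distance 1. So we may take $x$ and $u$ to be independent and uniform.

Each term of the minimum is at most $y$ with probability $y^2/12$ for $y\le2$, and with probability $(y-1)/3$ for $2\le y\le3$. Both are at most $y$ exactly when $3+u'-y\le x\le y-u$. Since $u+u'$ is uniform on $[1,3]$, this has probability $0$ for $y\le2$ and $(y-2)^2/3$ for $2\le y\le3$. By inclusion and exclusion, $Y'$ has distribution function $\Psi$.
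\end{proof}

\section{Seeding at a Single Time Scale}\label{s:scale}
From now on $G$ is $K_h$-minor-free, and we rescale time so that the slots are the integers. A \emph{constant} depends only on $h$ and the accuracy parameters.

Fix positive integers $\delta$ and $W$, where $W$ is a constant. A \emph{frame plan} is a set $S\subseteq V\times\mathbb Z_W$. Its element $(u,j)$ is a seed at $u$ in frame $j$ of a cycle of $W$ frames of length $\delta$. Define
\[
L_S(v,i)=\min_{(u,j)\in S}\big\{\delta\cdot((j-i)\bmod W)+d(u,v)\big\}.
\]
Two facts follow directly from the definitions.
\begin{itemize}
\item[(F1)] Take a partial schedule of period $W\delta$, and put each seed at time $t$ into frame $\lfloor t/\delta\rfloor\bmod W$. The resulting plan has $L(v,i)\le\ell(v,\sigma)+\delta$ for $i\delta\le\sigma<(i+1)\delta$.
\item[(F2)] Cut time into consecutive intervals of length $\varphi\delta$, where $\varphi\ge1$. Suppose that, for each $(u,j)\in S$, a schedule seeds $u$ in every interval with index $j$ modulo $W$. Then $\ell(v,\sigma)\le\varphi\,(L_S(v,i)+2\delta)$ on the intervals with index $i-1$ modulo $W$.
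\end{itemize}

The next lemma is the only place where we use the excluded minor. It is proved in Appendix~\ref{a:teams}.

\begin{lemma}[Teams]\label{teams}
One can compute in polynomial time a function $\tilde d\ge d$, with $\tilde d(u,v)\le d(u,v)+2\delta$ whenever $d(u,v)\le W\delta$, that has the following property. Define $\tilde L$ like $L$, with $\tilde d$ in place of $d$. For every $\eta>0$ there is a constant $q=q(h,W,\eta)$ such that, for any frame plans $S$ and $O$ with $N=|S|+|O|$, one can compute in polynomial time a partition of $V$ into sets $V_a$, possibly empty, and \emph{teams} $S_a\subseteq S$ and $O_a\subseteq O$ of size at most $q$ with:
\begin{itemize}
\item[(i)] $\tilde L_{S_a}(v,\cdot)=\tilde L_S(v,\cdot)$ and $\tilde L_{O_a}(v,\cdot)=\tilde L_O(v,\cdot)$ for all $v\in V_a$;
\item[(ii)] $\bigcup_aS_a=S$, $\ \sum_a|S_a|\le|S|+\eta N$, and $\sum_a|O_a|\le|O|+\eta N$.
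\end{itemize}
\end{lemma}

Give each user a nondecreasing cost function $f_v:\mathbb R\cup\{\infty\}\to[0,\infty)$ that is constant on $[W\delta,\infty]$. Put
\[
F(S)=\sum_{v,i}f_v(L_S(v,i)),\qquad \tilde F(S)=\sum_{v,i}f_v(\tilde L_S(v,i)-2\delta).
\]
Then $\tilde F\le F$. We assume that the $f_v$ can be evaluated in polynomial time and that $\tilde F$ takes polynomially many values. This holds in both applications below, since all distances are polynomially bounded multiples of $1/\Delta$.

\begin{proposition}\label{one}
For every $\gamma\in(0,\frac12]$ there is a constant $c_0=c_0(h,W,\gamma)\ge1$ with the following property. Given an integer $k\ge0$ and a number $\Lambda>0$, one can compute a frame plan $S$ in polynomial time. If some plan $O$ has $|O|\le k$ and $F(O)\le\Lambda$, then $S$ has at most $(1+4\gamma)k/W+c_0$ seeds in each frame, and
\[
\sum_{v,i}f_v(L_S(v,i)-2\delta)\le F(O)+\gamma\Lambda .
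\]
\end{proposition}
\begin{proof}
Put $\eta=\gamma^3/9$ and take $q$ from Lemma~\ref{teams}.

\textbf{Step 1 (local search).} We find $S$ with $|S|\le(1+2\gamma)k$ and $\tilde F(S)\le F(O)+\gamma\Lambda$. If $k<q/\eta$, we try all plans of size at most $k$. Otherwise let $\mu=\Lambda/(\gamma k)^2$ and
\[
\Phi(S)=\tilde F(S)+\mu\,(|S|-k)_+^2 .
\]
Start from the empty plan. As long as $\Phi$ can be decreased by deleting at most $q$ seeds and adding at most $q$ seeds, do so. This takes polynomial time. Let $S$ be the result, and put $x=(|S|-k)_+$.

Apply Lemma~\ref{teams} to $S$ and $O$. Let $S_a^\circ$ consist of the seeds that lie in $S_a$ and in no other team of $S$. By (ii), $\sum_a|S_a^\circ|\ge|S|-\eta N$. Consider the move to $(S\setminus S_a^\circ)\cup O_a$. By (i), users in $V_a$ then do at least as well as under $O$. Every other user keeps its team and is no worse off.

Let $e_a=|O_a|-|S_a^\circ|$. The move raises the penalty by at most $\mu(2xe_a+e_a^2)$. Also,
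\[
\sum_ae_a\le|O|-|S|+2\eta N,\qquad \sum_ae_a^2\le2qN,\qquad N\le2k+x,
\]
and $x(|O|-|S|)\le-x^2$. No move decreases $\Phi$. Summing over $a$ and using $q\le\eta k$, we get
\[
\tilde F(S)+2\mu x^2\le\tilde F(O)+\mu\eta(4x+2k)(2k+x)\le\tilde F(O)+9\mu\eta(x^2+k^2).
\]
Therefore $\tilde F(S)+\mu x^2\le F(O)+\gamma\Lambda\le2\Lambda$. This gives the cost bound and $x\le2\gamma k$.

\textbf{Step 2 (balancing).} Apply Lemma~\ref{teams} to $S$ and the empty plan. The \emph{type} of a team lists its number of seeds in each frame, so there are at most $(q+1)^W$ types. Shift the successive teams of each type cyclically by $0,1,\dots,W-1,0,1,\dots$ frames, and output their union.

A shift only permutes the values $\tilde L_{S_a}(v,\cdot)$, so $\tilde F$ does not increase. Each full round of $W$ teams of one type loads all frames equally. The leftover teams add at most $c_0=Wq(q+1)^W$ seeds to a frame. Hence each frame has at most $(1+\eta)(1+2\gamma)k/W+c_0\le(1+4\gamma)k/W+c_0$ seeds. Finally, $L\le\tilde L$.
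\end{proof}

\section{Peak AoI Minimization}\label{s:peak}
We prove Theorem~\ref{main} for Objective 1, with ratio $1+O(\eps)$. Assume that $1/\eps\ge8$ is an integer. Put $W=\eps^{-2}$ and $c_0=c_0(h,W,\eps)$.

By \eqref{slot}, the optimum $P$ has the form $i+d(u,v)$ with an integer $1\le i\le\mathrm{diam}(G)+1$. We try all these values and keep the best schedule found. Consider the correct value.

\textbf{Case 1:} $P<2c_0/\eps^2$. The requirement that $\ell(v,j)\le P-1$ for all $v$ involves only $\lfloor P\rfloor$ consecutive seeds. Form the directed graph whose vertices are the $\lfloor P\rfloor$-tuples of seeds that meet it, with an arc for each shift by one slot. It has polynomial size, and any cycle in it is an optimal schedule.

\textbf{Case 2:} $P\ge2c_0/\eps^2$. Put $\delta=\lceil\eps P\rceil$. Then $\delta\le2\eps P$, $c_0\le\eps\delta$ and $P\le\eps W\delta$.

Take the seeds of an optimal schedule at the times $t\in[0,W\delta+P]$, and put each into frame $\lfloor t/\delta\rfloor\bmod W$. The resulting plan $O$ has at most $k=\lfloor(1+2\eps)W\delta\rfloor$ seeds. For $0\le i<W$, it contains the seed that attains $\ell(v,i\delta)$, so $L_O(v,i)\le P$.

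Apply Proposition~\ref{one} with $f_v(x)=\mathbf 1[x>P]$, $\Lambda=1$ and $\gamma=\eps$. Since $F(O)=0$, the output has an integer cost below 1. Hence $L_S\le P+2\delta$ everywhere. Each frame has at most $(1+4\eps)(1+2\eps)\delta+c_0\le(1+8\eps)\delta$ seeds.

Give each frame $\lfloor(1+8\eps)\delta\rfloor$ consecutive slots, and fill unused slots arbitrarily. By (F2),
\[
A^{\rm peak}\le(1+8\eps)(P+4\delta)\le(1+8\eps)^2P .
\]

\section{Average AoI Minimization}\label{s:avg}
We prove Theorem~\ref{main} for Objective 2, with ratio $1+O(\eps)$. Assume that $1/\eps\ge8$ is a power of two, and put $C=64/\eps$. Let $\ell^*$ be the latency of an optimal schedule, and let $\OPT=\sum_vw_v\bar\ell^*(v)$.

The algorithm assigns a time scale to each user, groups the scales into bands, solves each band separately, and merges the solutions. It guesses the parameters $\lambda$, $\theta$ and $\vartheta$ below by trying all values. It discards guesses for which the construction fails and outputs the best schedule found.

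\subsection{Time Scales and Backup Seeds}
Guess a power of two $\lambda$ with $\OPT\le\lambda\le2\,\OPT$. The \emph{scale} $r(v)$ is the smallest $r\in\{1,2,4,\dots\}$ with $r^2\,w(B(v,r))\ge\lambda$. It is polynomially bounded. The following lemma is proved in Appendix~\ref{a:scales}.

\begin{lemma}\label{scales}
We have $\sum_vw_vr(v)\le9\lambda$. One can compute in polynomial time a set of \emph{backups} $b\in V$ with $\sum_b1/r(b)\le9$, such that each user $v$ has a backup $b$ with $d(v,b)\le4r(v)$ and $r(b)\le r(v)$.
\end{lemma}

Define the \emph{cap}
\[
\kappa(v)=\min_u\{d(v,u)+C\,r(u)\},
\]
so that $1\le\kappa(v)\le C\,r(v)$. The backups will guarantee $\ell(v,\cdot)\le\kappa(v)$ in the final schedule. Until then we may work with the capped latency $\min\{\ell,\kappa\}$.

\subsection{Separating the Scales}
Put $H=C^{6C^2}$, $\gamma=C^{-2}$ and $c_0=c_0(h,H,\gamma)$. Fix a power of two $R\ge4c_0/\eps$. For $\theta\in\{0,\dots,C^2-1\}$ and $\beta\ge1$, let
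\[
R_\beta=R\,C^{6\theta}H^{\beta-1},\qquad\delta_\beta=C^5R_\beta .
\]
Band $0$ contains the users with $r(v)<R_1$. Band $\beta\ge1$ contains those with $R_\beta\le r(v)<R_{\beta+1}$.

A user of band $\beta\ge1$ is \emph{exposed} if $r(v)<C^6R_\beta$. Each user is exposed for at most one $\theta$. So we can guess $\theta$ with
\begin{equation}\label{exposed}
\sum_{v\text{ exposed}}w_v\kappa(v)\le\frac1C\sum_vw_vr(v).
\end{equation}
Let $U_\beta$ be the set of users of band $\beta$ that are not exposed. Put
\[
\OPT_\beta=\sum_{v\in U_\beta}w_v\bar\ell^*(v),\qquad E_\beta=\frac1C\sum_{v\in U_\beta}w_vr(v).
\]
For $\beta\ge1$ we have $\delta_\beta\,w(U_\beta)\le E_\beta$. For a partial schedule $X$, let $\mathrm{cost}_\beta(X)$ be the time average of $\sum_{v\in U_\beta}w_v\min\{\ell_X(v,\sigma),\kappa(v)\}$.

\begin{lemma}\label{split}
There are partial schedules $O_\beta$, for $\beta\ge0$, with period $\delta_{\beta+1}$ and $k_\beta$ seeds per period, such that
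\[
\sum_\beta\frac{k_\beta}{\delta_{\beta+1}}\le1,\qquad\mathrm{cost}_\beta(O_\beta)\le\OPT_\beta+3E_\beta .
\]
\end{lemma}
\begin{proof}
Label each vertex $u$ with the lowest band that contains a user $v$ with $d(u,v)<\kappa(v)$. Such a user exists, namely $u$. Let $X_\beta$ consist of the seeds of the optimal schedule that have label $\beta$. Let $\rho_\beta$ be their number per slot, so that $\sum_\beta\rho_\beta=1$.

Let $v\in U_\beta$, and suppose that $\ell^*(v,\sigma)<\kappa(v)$ is attained by a seed at $u$. The label of $u$ is at most $\beta$. If it equals $\beta$, the seed belongs to $X_\beta$. Otherwise some user $v'$ with $r(v')<R_\beta\le r(v)/C^6$ has $d(u,v')<C\,r(v')$. In that case
\[
\kappa(v)\le d(v,v')+C\,r(v')\le\ell^*(v,\sigma)+2C\,r(v')\le\ell^*(v,\sigma)+r(v)/C .
\]
Hence $\mathrm{cost}_\beta(X_\beta)\le\OPT_\beta+E_\beta$.

It remains to shorten the period. Consider a window of $M=C^3R_{\beta+1}$ consecutive slots of $X_\beta$. Its \emph{size} is its number of seeds. Its \emph{price} is the weighted capped latency of $U_\beta$, averaged over the window and computed from the seeds in the window only.

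Over all positions of the window, the mean size is $\rho_\beta M$. Ignoring later seeds affects $v$ only during the last $\kappa(v)$ time units. So it raises the mean capped latency of $v$ by at most $\kappa(v)^2/M\le r(v)/C$. The mean price is therefore at most $\OPT_\beta+2E_\beta$.

View the windows as points (size, price) in the plane. Move from their mean in the direction of lower price until the boundary of their convex hull is reached. This gives a convex combination of two windows with size $\rho_\beta M$ and price at most the mean.

Concatenate $C^2$ copies of these two windows in that proportion, rounding in favor of the one of smaller size. Let $O_\beta$ repeat the result, whose length is $C^2M=\delta_{\beta+1}$. Then $k_\beta\le\rho_\beta\delta_{\beta+1}$. The rounding costs at most $C^{-2}\sum_{v\in U_\beta}w_v\kappa(v)\le E_\beta$.
\end{proof}

\subsection{Solving the Bands}
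The period $\delta_1$ of band $0$ is a constant. So we list all partial schedules $X$ of that period. The \emph{load} of $X$ is its fraction of nonempty slots, and its \emph{value} is $\mathrm{cost}_0(X)$.

For each $\beta\ge1$ with $U_\beta\ne\varnothing$, and each $0\le k\le\delta_{\beta+1}$, we apply Proposition~\ref{one} with $\delta=\delta_\beta$, $W=H$, the above $\gamma$, and
\[
f_v(x)=\frac{w_v}{H}\min\{x_+,\kappa(v)\}\quad(v\in U_\beta),\qquad\Lambda=\sum_{v\in U_\beta}w_v\kappa(v).
\]
All other users have $f_v=0$. These functions are admissible because $\kappa(v)<H\delta_\beta$ on $U_\beta$, and every plan has $F\le\Lambda$. The \emph{load} of an output $S$ is $K/\delta_\beta$, where $K$ is its largest number of seeds in a frame. Its \emph{value} is $F(S)$.

Consider $k=k_\beta$. By (F1), the frame plan of $O_\beta$ has $F\le\OPT_\beta+4E_\beta$. We have $\gamma\Lambda\le E_\beta$, and the shift by $2\delta_\beta$ in Proposition~\ref{one} costs at most $2E_\beta$. So the output has value at most $\OPT_\beta+7E_\beta$, and load at most $(1+4\gamma)k_\beta/\delta_{\beta+1}+c_0/\delta_\beta$. Together with $O_0$, these outputs have total load at most
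\[
1+4\gamma+2c_0/R\le1+\eps .
\]

Now choose one candidate for each band, minimizing the total value subject to a total load of at most $1+\eps$. All loads are multiples of the reciprocal of the largest $\delta_\beta$ in use, which is polynomially bounded. So dynamic programming solves this problem exactly. We obtain a partial schedule $X$ and frame plans $S_\beta$ with at most $K_\beta$ seeds per frame. Their total value is at most $\sum_\beta(\OPT_\beta+7E_\beta)$.

\subsection{Merging the Bands}
Start from $X$, and call its slots \emph{old}. Guess $\vartheta\in\{0,\dots,1/\eps-1\}$. Insert two new slots just before every old slot with index $\vartheta$ modulo $1/\eps$. The first is \emph{reserved}. The second is \emph{free}, as are the empty old slots.

\textit{Backups.} Give each backup $b$ one residue class modulo $16r(b)$ of the reserved slots. The moduli are powers of two and $\sum_b1/(16r(b))<1$, so disjoint classes can be chosen greedily in order of increasing $r(b)$. Reserved slots are at most $2/\eps$ apart. Hence
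\[
\ell(v,\sigma)\le32r(v)/\eps+4r(v)\le C\,r(v)
\]
for every user. By Lemma~\ref{lat}, $\ell(v,\sigma)\le\kappa(v)$ for all $v$ and $\sigma$.

\textit{Bands $\beta\ge1$.} A frame of band $\beta$ consists of $\delta_\beta$ consecutive old slots, starting at a multiple of $\delta_\beta$, together with the new slots inserted before them. It has length $(1+2\eps)\delta_\beta$. It is a union of frames of each lower band $\beta'\ge1$, and it contains whole periods of $X$. If $X$ has load $\rho$, the frame has $(1+\eps-\rho)\delta_\beta$ free slots.

Process the bands in increasing order, and let band $\beta$ take exactly $K_\beta$ remaining free slots in each of its frames. This is possible because the total load is at most $1+\eps$. Place the seeds of $S_\beta$ in these slots, and fill all unused slots arbitrarily. The result is a schedule of polynomial period.

By (F2) and the cap,
\[
\sum_{v\in U_\beta}w_v\bar\ell(v)\le(1+2\eps)\big(F(S_\beta)+2E_\beta\big)\qquad(\beta\ge1).
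\]

\textit{Band $0$.} Take $\vartheta$ uniformly at random. Fix $v\in U_0$ and an old slot $j$. Put $x=\ell_X(v,j)$ and
\[
y=\int_0^1\min\{\tau+x,\kappa(v)\}\,d\tau .
\]
By \eqref{slot}, $y$ is the capped latency under $X$, averaged over the unit interval ending at $j$. Note that $y\ge\frac12$ and $y\ge\min\{x,\kappa(v)\}$.

The seed that attains $x$ comes at most $x$ old slots after $j$. In expectation, at most $2\eps x$ new slots are inserted in between. So in the final schedule, the unit interval ending at slot $j$ contributes at most $(1+2\eps)y$ in expectation to the integral of the latency.

With probability $\eps$, two new slots precede $j$ and add two more unit intervals. On these, the latency is at most $\min\{3+(1+2\eps)x,\kappa(v)\}\le8y$. The expected contribution of $j$ is thus at most $(1+18\eps)y$. Inserting slots only lengthens the period by which we divide. So some $\vartheta$ gives
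\[
\sum_{v\in U_0}w_v\bar\ell(v)\le(1+18\eps)\,\mathrm{cost}_0(X).
\]

Add the bounds for all bands, and use \eqref{exposed} for the exposed users. By Lemma~\ref{scales}, $\sum_vw_vr(v)\le18\,\OPT$. Therefore
\[
\sum_vw_v\bar\ell(v)\le(1+18\eps)\Big(\OPT+\frac{10}{C}\sum_vw_vr(v)\Big)\le(1+18\eps)(1+3\eps)\,\OPT .
\]
Rescaling $\eps$ here and in Section~\ref{s:peak} completes the proof of Theorem~\ref{main}.\hfill$\square$

\section{Concluding Remarks}
On networks that exclude a fixed minor, both long-run AoI objectives can be approximated arbitrarily well in polynomial time for unary inputs. On the line with unit delays and weights, one explicit schedule is optimal for both, up to an additive $O(\Delta)$. The exponents of our general algorithms grow very quickly with $1/\eps$, so those algorithms are not practical as they stand. We have not obtained a scheme for short horizons with a large initial age, or for arbitrary graphs. We also do not know whether the line is asymptotically the stalest connected network on $n$ users with unit delays and weights. The corresponding statement for graph burning is a theorem of Norin and Turcotte \cite{NT}.

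\appendices
\section{Proof of Lemma~\ref{teams}}\label{a:teams}
We use three known results. The construction in each takes polynomial time.
\begin{itemize}
\item[(R1)] \cite[Theorem 1.2]{CCL}. For every $\delta>0$, an edge-weighted $K_h$-minor-free graph can be partitioned into \emph{clusters} that induce connected subgraphs of diameter at most $\delta$, with the following property. In the graph obtained by contracting the clusters, the clusters of any $u$ and $v$ are joined by a path with at most $c_h\lceil d(u,v)/\delta\rceil$ edges. All clusters on this path meet a shortest $u$--$v$ path.
\item[(R2)] \cite[Theorem 1.4]{HOQRS}. For every $t$, the vertices of a $K_h$-minor-free graph can be ordered so that each vertex weakly $t$-reaches at most $c=c(h,t)$ vertices. Here $x$ \emph{weakly $t$-reaches} $z$ if $z$ is the smallest vertex on some $x$--$z$ path with at most $t$ edges.
\item[(R3)] \cite[Lemma 41 and Theorem 20]{HQ}. In a $K_h$-minor-free graph, take connected subgraphs of radius at most $t$, with every vertex in at most $c$ of them. Their intersection graph has polynomial expansion. So there are $c'$ and $\alpha<1$, depending only on $h,t,c$, such that each of its induced subgraphs on $m$ vertices has a separator with at most $c'm^\alpha$ vertices. Removing the separator leaves two mutually nonadjacent parts with at most $2m/3$ vertices each.
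\end{itemize}

\textit{Hubs.} Apply (R1) to $G$. The contracted graph is $K_h$-minor-free, and we apply (R2) to it with $t=\lceil c_hW\rceil$. Choose one vertex in each cluster and call it the cluster's \emph{hub}. Let $Z(v)$ be the set of hubs of the clusters that the cluster of $v$ weakly $t$-reaches. Then $|Z(v)|\le c$. Define
\[
\tilde d(u,v)=\min_{z\in Z(u)\cap Z(v)}\{d(u,z)+d(z,v)\}\ \ge\ d(u,v).
\]
Suppose $d(u,v)\le W\delta$, and take the smallest cluster on the path given by (R1). Its hub lies in $Z(u)\cap Z(v)$ and is within $\delta$ of a shortest $u$--$v$ path. So $\tilde d(u,v)\le d(u,v)+2\delta$.

Join two hubs if they lie in a common set $Z(v)$, and call the resulting graph $\Gamma$. Every $Z(v)$ is a clique of $\Gamma$. The clusters that weakly $t$-reach a given cluster induce a connected subgraph of radius at most $t$, because every cluster on a witnessing path also weakly $t$-reaches it. Each cluster lies in at most $c$ of these subgraphs, and $\Gamma$ is their intersection graph. Hence (R3) applies to $\Gamma$.

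\textit{Groups.} Let $I$ be the union of the sets $Z(u)$ over all seeds $(u,j)\in S\cup O$, so $|I|\le cN$. We divide $I$ recursively, as in \cite{Fred}. Whenever a set has more than $q'$ elements, take a separator of the subgraph it induces. Replace the set by the two parts, each together with the separator. Call the final sets $I_a$ the \emph{groups}. Every clique of $\Gamma[I]$ lies in some group.

For large $q'$, a set of size $m>q'$ is replaced by two sets of size at most $3m/4$, whose total size is at most $m(1+c'm^{\alpha-1})$. By induction,
\[
\sum_a|I_a|\le|I|\prod_{i\ge0}\Big(1+c'\big((4/3)^iq'\big)^{\alpha-1}\Big).
\]
The product tends to 1 as $q'\to\infty$. Choose the constant $q'$ so that it is at most $1+\eta/(2cW)$. Then there are at most $\eta N/W$ pairs $(a,z)$ such that $z\in I_a$ and $z$ also lies in another group.

\textit{Teams.} For a hub $z$ and a frame $j$, consider the seeds $(u,j)\in S$ with $z\in Z(u)$. If there are any, fix one that minimizes $d(u,z)$ and call it the \emph{leader} of $(z,j)$. Let $S_a$ consist of the leaders of the pairs $(z,j)$ with $z\in I_a$. Define $O_a$ in the same way from $O$. These teams have at most $q=q'W$ seeds.

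Put each user $v$ into one set $V_a$ such that $I_a$ contains the clique $Z(v)\cap I$. Each minimum that defines $\tilde L_S(v,i)$ or $\tilde L_O(v,i)$, if finite, is attained by a leader at a hub of $Z(v)\cap I$. This proves (i).

For (ii), assign to each seed $(u,j)$ a \emph{home} group that contains $Z(u)$. Suppose the seed belongs to $S_a$ and $I_a$ is not its home. Then it leads some $(z,j)$, where $z$ lies both in $I_a$ and in its home. There are at most $\eta N$ triples $(a,z,j)$ with $z\in I_a$ and $z$ in another group, and each has at most one leader in $S$. So there are at most $\eta N$ memberships away from home. The same holds for $O$.

Finally, make each seed of $S$ that is in no team into a team of its own, with $V_a$ and $O_a$ empty. This proves (ii).\hfill$\square$

\section{Proof of Lemma~\ref{scales}}\label{a:scales}
If $r(v)=1$, then $r(v)\le2\bar\ell^*(v)$. If $r(v)\ge2$, let $p_v$ be the fraction of time during which $\ell^*(v,\cdot)\le r(v)/8$. Markov's inequality gives $r(v)\le8\bar\ell^*(v)+r(v)p_v$.

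One seed at $u$ gives $v$ a latency of at most $r(v)/8$ for at most $r(v)/8$ time units. Among the users with $r(v)\ge2$, it can do so only for those in
\[
U=\{v:\ r(v)\ge2,\ d(u,v)\le r(v)/8\}.
\]
If $U$ is nonempty, let $v^*\in U$ have the largest scale $r^*$. Then $U\subseteq B(v^*,r^*/2)$, so the minimality of $r^*$ gives $w(U)<4\lambda/(r^*)^2$. Hence $\sum_{v\in U}w_vr(v)^2/8\le\lambda/2$. There is one seed per unit of time, so $\sum_{v:\,r(v)\ge2}w_vr(v)p_v\le\lambda/2$. Therefore
\[
\sum_vw_vr(v)\le8\,\OPT+\lambda/2\le9\lambda .
\]

Now scan the users in order of nondecreasing scale. Make $v$ a backup unless an earlier backup lies within $4r(v)$ of it. Every user then has a backup as required, and the balls $B(b,r(b))$ of the backups are disjoint.

Every $v\in B(b,r(b))$ has $r(v)\ge r(b)$. Otherwise $r(v)\le r(b)/2$, and the backup of $v$ would precede $b$ and lie within $3r(b)$ of it. Thus
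\[
\sum_b\frac{\lambda}{r(b)}\le\sum_br(b)\,w(B(b,r(b)))\le\sum_vw_vr(v)\le9\lambda .
\]
\hfill$\square$

\begin{thebibliography}{99}
\bibitem{LD} S.~Li and L.~Duan, ``Age of information diffusion on social networks,'' arXiv:2308.13303. Preliminary version in \emph{Proc. MobiHoc}, 2023.
\bibitem{KYG} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. INFOCOM}, 2012.
\bibitem{Kadota} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, 2018.
\bibitem{KSY} C.~Kenyon, N.~Schabanel, and N.~Young, ``Polynomial-time approximation scheme for data broadcast,'' in \emph{Proc. STOC}, 2000.
\bibitem{KM} R.~Kleinberg and A.~Mishra, ``NP-hardness and a PTAS for the pinwheel problem,'' arXiv:2604.13974.
\bibitem{KKT} D.~Kempe, J.~Kleinberg, and \'E.~Tardos, ``Maximizing the spread of influence through a social network,'' in \emph{Proc. KDD}, 2003.
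\bibitem{CKM} V.~Cohen-Addad, P.~N. Klein, and C.~Mathieu, ``Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics,'' arXiv:1603.09535.
\bibitem{LSF} M.~Lieskovsk\'y, J.~Sgall, and A.~E. Feldmann, ``Approximation algorithms and lower bounds for graph burning,'' in \emph{Proc. APPROX/RANDOM}, 2023.
\bibitem{Mart} A.~Martinsson, ``On the approximability of the burning number,'' arXiv:2308.04390.
\bibitem{CCL} H.-C. Chang, J.~Conroy, H.~Le, L.~Milenkovi\'c, S.~Solomon, and C.~Than, ``Shortcut partitions in minor-free graphs: Steiner point removal, distance oracles, tree covers, and more,'' in \emph{Proc. SODA}, 2024. Numbering as in arXiv:2308.00555.
\bibitem{HOQRS} J.~van den Heuvel, P.~Ossona de Mendez, D.~Quiroz, R.~Rabinovich, and S.~Siebertz, ``On the generalised colouring numbers of graphs that exclude a fixed minor,'' \emph{European J. Combin.}, 2017. Numbering as in arXiv:1602.09052.
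\bibitem{HQ} S.~Har-Peled and K.~Quanrud, ``Approximation algorithms for polynomial-expansion and low-density graphs,'' \emph{SIAM J. Comput.}, 2017. Numbering as in arXiv:1501.00721.
\bibitem{MR} N.~H. Mustafa and S.~Ray, ``Improved results on geometric hitting set problems,'' \emph{Discrete Comput. Geom.}, vol.~44, 2010.
\bibitem{MP} R.~R. Mettu and C.~G. Plaxton, ``The online median problem,'' \emph{SIAM J. Comput.}, vol.~32, 2003.
\bibitem{Baker} B.~S. Baker, ``Approximation algorithms for NP-complete problems on planar graphs,'' \emph{J. ACM}, vol.~41, 1994.
\bibitem{CPP} V.~Cohen-Addad, M.~Pilipczuk, and M.~Pilipczuk, ``A polynomial-time approximation scheme for facility location on planar graphs,'' arXiv:1904.10680.
\bibitem{Jan} J.~Januszewski, ``Covering the plane with translates of a triangle,'' \emph{Discrete Comput. Geom.}, vol.~43, 2010.
\bibitem{SW} K.~Sriamorn and A.~Wetayawanich, ``On the multiple covering densities of triangles,'' arXiv:1412.5391.
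\bibitem{KLS} Y.~Kobayashi, B.~Lin, and J.~Swernofsky, ``Dense pinwheel packing is strongly NP-complete,'' arXiv:2609.20075.
\bibitem{NT} S.~Norin and J.~Turcotte, ``The burning number conjecture holds asymptotically,'' arXiv:2207.04035.
\bibitem{Fred} G.~N. Frederickson, ``Fast algorithms for shortest paths in planar graphs, with applications,'' \emph{SIAM J. Comput.}, vol.~16, 1987.
\end{thebibliography}
\end{document}
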